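# A short proof of ergodicity for adaptive scanning MCMC on compact spaces

Claude

*Autonomous unpublished manuscript*

**Summary**

This paper gives a short, self-contained proof of the ergodicity theorem of Richardson, Bottolo and Rosenthal (2011). The theorem concerns adaptive Metropolis-within-Gibbs samplers with compact state and parameter spaces, ergodic and continuously parametrised kernels, and deterministically vanishing adaptation steps. It asserts convergence in total variation and a weak law of large numbers for bounded functions. We make explicit two conventions for its continuity hypotheses. The law of an accepted move varies continuously with both the state and the parameter, as the original proof requires, and the reference measure is positive on non-empty open sets. Both are automatic for a positive continuous target and jointly continuous proposal densities on a product of closed intervals and finite sets. An example shows that the theorem is false without the first. The proof rests on Baire's theorem and a telescoping sum. It uses no coupling, no decomposition of the $n$-step law, no small sets and no earlier result on adaptive MCMC.

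*Keywords and Phrases:* Adaptive MCMC scanning, Baire category, Feller kernels, Metropolis-within-Gibbs, simultaneous uniform ergodicity.

## 1. INTRODUCTION

An adaptive sampler changes its transition kernel in the light of its own output, and may fail to converge even when each of its kernels is ergodic. Richardson, Bottolo and Rosenthal (2011), RBR hereafter, met this difficulty when designing a sampler that learns which of several thousand regressions deserve frequent updating. Their Theorem 1 guarantees convergence under eight conditions, mostly of compactness and continuity.

The main task in proving it is to turn convergence of each fixed kernel from each starting point into convergence that is uniform in both. The obstacle is that a Metropolis-within-Gibbs chain can keep any subset of its initial coordinates for a long time. Its law is therefore partly singular, and generally discontinuous in total variation as a function of the starting point. The original proof keeps track of these coordinates in order to show that the distance to the target is nevertheless continuous.

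In this paper, we show that continuity of that distance is not needed. Its lower semicontinuity comes for free, and by Baire's theorem this yields an open set of good starting points. Starting points that are nearly worst possible must reach this set with probability bounded away from zero, which forces the worst-case distance to zero. A telescoping sum then gives both conclusions of the theorem.

Section 2 reviews earlier work. Section 3 states the conditions, including our two conventions on continuity, and gives the whole proof. Section 4, which the proof does not use, shows that continuity in the state cannot be omitted.

## 2. CONVERGENCE OF ADAPTIVE SAMPLERS

### 2.1. *General criteria*

Roberts and Rosenthal (2007) showed by coupling that *simultaneous uniform ergodicity* and *diminishing adaptation* imply ergodicity and a weak law of large numbers. Laitinen and Vihola (2024) give an accessible treatment of laws of large numbers in this setting, based on the Poisson equation. Another standard device compares the adaptive chain directly with a chain whose parameter is frozen; see Atchadé and Rosenthal (2005) and Fort *et al.* (2011). The last step of our proof is a simple case of that comparison, written out in full.

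### 2.2. *Obtaining uniformity from compactness*

RBR split the $n$-step law according to whether every continuous coordinate has moved, and couple two copies of the algorithm with nearby initial values. They then apply Theorems 5 and 23 and Corollary 8 of Roberts and Rosenthal (2007). Later arguments also proceed through regularity of the distance to the target. Rosenthal and Yang (2018) use Dini's theorem, while Chotard (2026) proves continuity of the distance from the Lebesgue decomposition of each iterate. For adaptive random scans, Łatuszyński *et al.* (2013, Section 4) instead assume that a reference sampler is uniformly ergodic.

The closest precedent for our argument is in non-adaptive theory. Meyn and Tweedie (1993, Proposition 6.2.8) use Baire's theorem to show that compact sets are petite for an irreducible Feller chain whose support has non-empty interior. With their theory of small sets and periodicity, this leads to uniform ergodicity of an aperiodic chain on a compact space (their Theorem 16.2.5). The idea of combining the Feller property with Baire's theorem is taken from there. We apply it directly to the distance to the target, which removes the need for that theory and handles all parameter values in the same argument.

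## 3. THE THEOREM AND ITS PROOF

The state space $\mathcal X$ lies in a product $E_1\times\cdots\times E_d$. Each $E_i$ is a finite set or a Euclidean space, with counting or Lebesgue measure $\lambda_i$, and $\lambda$ is the product measure. The adaptive parameter ranges over a subset $\mathcal Y$ of a Euclidean space. Let $U_n\in\mathcal X$ and $V_n\in\mathcal Y$ be the state and the parameter at time $n$, and let $\mathcal F_n$ be the history of both up to that time. The algorithm satisfies
$$\mathbf P(U_{n+1}\in B\mid\mathcal F_n)=P_{V_n}(U_n,B).$$
We write $\pi$ for the target and its density, and $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. The conditions of RBR are as follows.

(C0) $\|P_v^n(u,\cdot)-\pi\|\to0$ for every $u\in\mathcal X$ and $v\in\mathcal Y$.

(C1) $\mathcal X$ and $\mathcal Y$ are compact.

(C2) $P_v$ draws a sequence $s$ of coordinates from a fixed finite collection, with probability $p_v(s)$. It then updates these coordinates in turn by Metropolis–Hastings or Gibbs steps for $\pi$.

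(C3) Each $p_v(s)$ is continuous in $v$.

(C4) The proposal densities come from parametric families and are continuous in $v$.

(C5) The target has a continuous density on $\mathcal X$.

(C6) $V_{n+1}$ is a continuous function of $U_0,\ldots,U_n,V_0,\ldots,V_n$.

(C7) $\max_i|V_{n+1,i}-V_{n,i}|\le b_n$ for some deterministic sequence $b_n\searrow0$.

Conditions (C4) and (C5) need to be made precise. Let $u^{i,z}$ denote $u$ with its $i$th coordinate replaced by $z$. Let $a_i(u,v,z)$ be the density of proposing $z$ for that coordinate *and accepting it*, taken to be zero if $u^{i,z}\notin\mathcal X$. We read the two conditions as including the following.

(R1) The map $(u,v)\mapsto a_i(u,v,\cdot)\in L^1(\lambda_i)$ is continuous.

(R2) $\lambda$ is positive on non-empty relatively open subsets of $\mathcal X$.

Convention (R1) is the continuity that RBR invoke when they couple nearby copies so as to share their proposals and acceptance decisions. Without (R2), a continuous density would not be determined by its distribution.

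Both conventions are automatic in the usual setting, where $\mathcal X$ is a product of non-degenerate closed intervals and finite sets, $\pi>0$, and the proposal densities $q_{i,v}(u,z)$ are jointly continuous. Indeed (R2) is then clear, and
$$a_i(u,v,z)=\min\Big\{q_{i,v}(u,z),\ \frac{\pi(u^{i,z})}{\pi(u)}\,q_{i,v}(u^{i,z},u_i)\Big\}$$
is continuous on a compact product set, which gives (R1). This includes Gibbs steps, whose proposal is the continuous full conditional density. The proof below also allows other state spaces, zeros of $\pi$ and discontinuous proposals, whenever (R1) and (R2) hold.

**Theorem 1** *Assume (C0)–(C7), read with (R1) and (R2). Then, for all $u\in\mathcal X$ and $v\in\mathcal Y$,*
$$\lim_{n\to\infty}\ \sup_B\big|\mathbf P(U_n\in B\mid U_0=u,V_0=v)-\pi(B)\big|=0,$$
*and $n^{-1}\sum_{i=1}^n h(U_i)\to\pi(h)$ in probability for every bounded measurable $h$.*

*Proof.* For Markov kernels $P$ and $Q$, put $\Delta(P,Q)=\sup_x\|P(x,\cdot)-Q(x,\cdot)\|$, so that $\Delta(PP',QQ')\le\Delta(P,Q)+\Delta(P',Q')$. Define
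$$D_n=\sup_{x,v}\|P_v^n(x,\cdot)-\pi\|,\qquad \delta_n=\sup\big\{\Delta(P_v,P_{v'}):\max_i|v_i-v_i'|\le b_n\big\}.$$
We show that **(a)** $D_n\to0$ and **(b)** $\delta_n\to0$, and then deduce the theorem.

*Continuity, and property (b).* An update of coordinate $i$ acts on functions by
$$K_{i,v}f(x)=f(x)+\int a_i(x,v,z)\,\{f(x^{i,z})-f(x)\}\,\lambda_i(dz).$$
If $f$ is continuous, extend it to a bounded continuous function on the ambient product. Then (R1) and dominated convergence show that $K_{i,v}f$ is continuous. The formula also gives
$$\Delta(K_{i,v},K_{i,v'})\le\sup_x\|a_i(x,v,\cdot)-a_i(x,v',\cdot)\|_{L^1},$$
which tends to $0$ as $v'\to v$, by (R1) and compactness. Both properties pass to products of kernels and to finite mixtures with continuous weights. By (C2) and (C3), therefore, for every $k$,
$$P_v^k\text{ preserves continuous functions, and }v\mapsto P_v^k\text{ is }\Delta\text{-continuous.}\tag{1}$$
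Since $\mathcal Y$ is compact, $v\mapsto P_v$ is uniformly continuous, so $\delta_n\searrow0$.

*Property (a).* By regularity of Borel measures,
$$d_n^v(x):=\|P_v^n(x,\cdot)-\pi\|=\sup_f\,\{P_v^nf(x)-\pi(f)\},$$
where $f$ runs over the continuous functions from $\mathcal X$ to $[0,1]$. By (1), $d_n^v$ is lower semicontinuous. Writing $P_v^{n+k}f$ as $P_v^n(P_v^kf)$, with $\pi P_v=\pi$, and then as $P_v^k(P_v^nf)$, we obtain
$$d_{n+k}^v\le d_n^v\qquad\text{and}\qquad d_{n+k}^v\le P_v^k\,d_n^v.\tag{2}$$
Hence $D_n$ decreases to a limit $L$. Suppose that $L>0$. Choose $(u_n,v_n)$ with $d_n^{v_n}(u_n)\to L$, and restrict $n$ to a subsequence along which $(u_n,v_n)$ converges, say to $(u,v)$.

By (C0), the closed sets $\{d_m^v\le L/3\}$, $m\ge1$, cover $\mathcal X$. Baire's theorem, applied in the open set $\{\pi>0\}$, gives an $m$ and a non-empty open set $O\subseteq\{\pi>0\}$ on which $d_m^v\le L/3$. Take a continuous $f\not\equiv0$ with $0\le f\le 1_O$. Then $\pi(f)>0$ by (R2), so by (C0) there is a $k$ with $P_v^kf(u)>0$.

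For large $n$ we have $n-k\ge m$ and, by (1), $\Delta(P_{v_n}^m,P_v^m)\le L/6$. Thus $d_{n-k}^{v_n}\le d_m^{v_n}\le L/2$ on $O$. Since $D_{n-k}\ge L$, it follows that
$$d_{n-k}^{v_n}\le D_{n-k}-\tfrac L2\,f\qquad\text{on all of }\mathcal X.$$
Apply $P_{v_n}^k$ and use (2):
$$d_n^{v_n}(u_n)\le D_{n-k}-\tfrac L2\,P_{v_n}^kf(u_n).$$
By (1), $P_{v_n}^kf(u_n)\to P_v^kf(u)$. In the limit we get $L\le L-\frac L2P_v^kf(u)<L$, a contradiction. So $L=0$.

*Conclusion.* Fix $N\ge1$ and a measurable $h:\mathcal X\to[0,1]$; other bounded functions follow by an affine change. For $0\le j\le N$ put $M_j=(P_{V_n}^{N-j}h)(U_{n+j})$, which is measurable by (1). For $j<N$, condition (C7) gives
$$\big|\mathbf E[M_{j+1}-M_j\mid\mathcal F_{n+j}]\big|=\big|(P_{V_{n+j}}-P_{V_n})P_{V_n}^{N-j-1}h\,(U_{n+j})\big|\le j\delta_n.$$
Now $M_N=h(U_{n+N})$ and $|M_0-\pi(h)|\le D_N$. Conditioning on $\mathcal F_n$ and summing over $j$ yields
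$$\big|\mathbf E[h(U_{n+N})\mid\mathcal F_n]-\pi(h)\big|\le D_N+N^2\delta_n.\tag{3}$$
Take expectations with $h=1_B$. The bound does not depend on $B$, so letting $n\to\infty$ and then $N\to\infty$ proves ergodicity.

Finally, put $\xi_i=h(U_{i+N})-\mathbf E[h(U_{i+N})\mid\mathcal F_i]$. By (3),
$$\Big|\frac1n\sum_{i=1}^nh(U_i)-\pi(h)\Big|\le\Big|\frac1n\sum_{i=1}^n\xi_i\Big|+\frac Nn+D_N+\frac{N^2}n\sum_{i=1}^n\delta_i.\tag{4}$$
We have $|\xi_i|\le1$, and $\mathbf E[\xi_i\xi_j]=0$ when $|i-j|\ge N$. So the first term on the right has mean square at most $2N/n$. The right side therefore tends to $D_N$ in probability, and $D_N$ is arbitrarily small by (a). □

## 4. WHY CONTINUITY IN THE STATE IS NEEDED

Taken word for word, (C4) asks for continuity in $v$ alone, and (C5) allows the acceptance ratio to degenerate at zeros of $\pi$. We show that the theorem fails under either reading if (R1) is dropped. The example is in the spirit of Example 3.1 of Łatuszyński *et al.* (2013), with an end point of an interval playing the role of infinity.

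Let $\mathcal X=\mathcal Y=[0,1]$, with a single coordinate, and let
$$q_v(u,z)=\tfrac12z^2\big\{|z-v|+(z-u)^+\big\}\le z^2,\qquad z\in[0,1].$$
The remaining proposal mass is spread uniformly over $[2,3]$ and rejected. Consider two cases.

(i) $\pi(u)=2u$, with the usual rule that a proposal in $\mathcal X$ is accepted when the denominator of the Hastings ratio vanishes. Here $q$ is jointly continuous.

(ii) $\pi\equiv1$, with $q_v(u,0)$ redefined to be $1$. Here $\pi$ is positive and $q$ is continuous in $v$.

**Proposition 1** *In each case there is an adaptation rule for which (C0)–(C7), taken word for word, and (R2) hold, but both conclusions of Theorem 1 fail.*

*Proof.* In both cases the Hastings formula gives, for $u,z>0$,
$$a(u,v,z)\le uz,\qquad a(u,u,z)=\tfrac12z^2(u-z)^+,\qquad a(0,v,z)=q_v(0,z)\ge\tfrac12z^3.\tag{5}$$
Moreover, $a(u,v,\cdot)>0$ almost everywhere when $u\ne v$. So $P_v$ can move from every state, and is $\pi$-irreducible and aperiodic. An irreducible aperiodic chain with invariant distribution $\pi$ converges in total variation from $\pi$-almost every state (Tierney, 1994, Theorem 1). From any state, the first move occurs after a geometric time and has a density. Hence (C0) holds, and (C1)–(C5) and (R2) are immediate.

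Start at $U_0=V_0=1$ and first use the rule $V_{n+1}=U_n$. When $V_n=U_n$, (5) shows that the chain waits a geometric time and then multiplies its position by an independent $Beta(3,2)$ variable, of mean $3/5$. From its new position $z$, it moves again at the next step with probability at most $z/2$. If it does not, the parameter again equals the state. The probability that two consecutive steps are ever both moves is thus at most
$$\tfrac12\sum_{k\ge1}(3/5)^k=\tfrac34.$$
So $U_n\searrow0$ with probability at least $1/4$. By Egorov's theorem, there are constants $c_n\searrow0$ in $[0,1]$ such that the event $A=\{U_n\le c_n\text{ for all }n\}$ has probability at least $1/5$.

Now use the rule $V_{n+1}=\min(U_n,c_n)$. It satisfies (C6), and also (C7) with $b_0=1$ and $b_n=c_{n-1}$ for $n\ge1$. Driven by the same random inputs, the two algorithms agree on $A$. Hence $\mathbf P(U_n\le c_n)\ge1/5$ for all $n$, although $\pi([0,c_n])\to0$. On $A$, the averages of $h(u)=u$ also tend to $0$, whereas $\pi(h)>0$. □

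## 5. DISCUSSION

We have proved the theorem of RBR, under the conventions (R1) and (R2), from the two one-step continuity properties in (1). The coordinate structure of the sampler plays no further part, and (C6) is never used. The same proof therefore applies to any $\pi$-invariant kernels on a compact metric space that satisfy (C0) and (1), provided that $\mathcal Y$ is compact, (C7) holds and the support of $\pi$ has non-empty interior. We have not re-examined the verification of the conditions for the particular genomic sampler of RBR.

The estimates give slightly more than was stated. The bound (3) does not involve the initial values, so convergence in total variation is uniform over them. Along each residue class modulo $N$, the $\xi_i$ are bounded martingale differences, so their averages tend to zero almost surely and (4) yields the strong law. Given (a) and (b), the strong law also follows from Laitinen and Vihola (2024, Theorem 9). Like the original argument, ours gives no explicit rate of convergence.

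## REFERENCES

Atchadé, Y. F. and Rosenthal, J. S. (2005). On adaptive Markov chain Monte Carlo algorithms. *Bernoulli* **11**, 815–828.

Chotard, A. (2026). Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568.

Fort, G., Moulines, E. and Priouret, P. (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *Ann. Statist.* **39**, 3262–3289.

Laitinen, P. and Vihola, M. (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

Łatuszyński, K., Roberts, G. O. and Rosenthal, J. S. (2013). Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Prob.* **23**, 66–98.

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. London: Springer.

Richardson, S., Bottolo, L. and Rosenthal, J. S. (2011). Bayesian models for sparse regression analysis of high dimensional data. *Bayesian Statistics 9* (J. M. Bernardo *et al.*, eds.). Oxford: University Press.

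Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive MCMC. *J. Appl. Probability* **44**, 458–475.

Rosenthal, J. S. and Yang, J. (2018). Ergodicity of combocontinuous adaptive MCMC algorithms. *Methodol. Comput. Appl. Probab.* **20**, 535–551.

Tierney, L. (1994). Markov chains for exploring posterior distributions (with discussion). *Ann. Statist.* **22**, 1701–1762.
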